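# The Exact Outlier Exponent of Bandlimited Cryo-EM Reconstruction from Aligned Images

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Robust class averaging limits the effect of outliers on one cryo-EM projection. We determine their worst-case effect on the three dimensional reconstruction. We consider one Fourier shell of angular bandlimit $L$. The inlier images have known, uniformly distributed orientations, unknown bounded contrast, an observed zero frequency, and white Gaussian noise of known level $\sigma$. If a fraction $\epsilon<1/2$ of the images is arbitrary, the minimax bias in the maximum norm is $\sigma[(1-2\epsilon)^{-L/2}-1]$, up to powers of $1+\epsilon L$, until it reaches the size of the signal. A polynomial-time estimator attains the same exponent from $O(L)$ images, given only an upper bound on $\epsilon$. If the outliers are images of one other structure, and $\epsilon$ and the contrast distribution are known, then at every fixed noise level the worst-case number of images needed is $(1-2\epsilon)^{-L}$, up to powers of $L$. These results rest on a new inequality that bounds a polynomial on the sphere, with the sharp exponent, by its values on an arbitrary family of great circles of given measure.**

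## I. INTRODUCTION

In Cryogenic Electron Microscopy (cryo-EM), the three dimensional (3D) structure of a particle is computed from many noisy projection images. Single Particle Reconstruction assigns an orientation to each image, averages the images that share a viewing direction, and fits a structure to the class averages. Some images are outliers, such as fragments, contaminants, or particles with a wrong orientation.

Huang and Tagare [1], [2] replaced the class average by a w-estimator that allows for contrast variation, and they studied its influence function. Their aim was to protect the reconstruction, but their analysis concerns one class and an infinitesimal fraction of outliers. For one Gaussian class, a positive fraction is now well understood: the best bias is of order $\sigma\epsilon$, whatever the number of pixels [3], [4]. This paper asks how accurately any method can recover the 3D structure itself.

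The answer is different, because outliers need not be spread evenly over viewing directions. By the Fourier slice theorem, an image sees each Fourier shell along one great circle. Outliers that crowd into a fraction $\eta=\epsilon/(1-\epsilon)$ of the directions are as numerous there as the inliers. The shell must then be extrapolated from the remaining circles. If the crowded directions form an equatorial band, the result is a missing cone, and errors at bandlimit $L$ grow by the factor

$$A=(1-2\epsilon)^{-L/2}.$$

We prove that, up to a constant factor, no other set of directions is worse (Proposition 1). For inliers with known uniform orientations, we deduce that $A$ governs the minimax bias (Proposition 2) and that its exponent is attained in polynomial time (Proposition 3). When the outliers come from a single second structure, $A^2$ governs the required number of images (Proposition 4).

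Methods for rejecting outliers in cryo-EM and tomography are given in [5], [6], but we know of no earlier minimax bound for this problem. Robust polynomial regression [7], [8] places the outliers at random, so they are a minority everywhere. Regression with adversarial outliers has been treated under hypercontractivity assumptions [9], whose constants deteriorate with the degree. The closest inequality to ours is the sharp Remez inequality on the circle [10]. Applied along a great circle, it gives an exponent that is too large, by the factor $\pi/2$ for small $\epsilon$.

We instead restrict the polynomial to a complex line that meets almost every real central plane in exactly one point. This turns the problem into a weighted form of Pólya's bound on the area of a lemniscate [11]. We solve it by a level-set argument of the kind used by Nicola and Tilli [12], together with a curvature isoperimetric inequality [13], [14].

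Section II gives the model, the estimators and the four propositions. Section III evaluates the bounds, and Section IV concludes. The proofs are in the appendix.

## II. METHOD

### A. Image Model

As in [15], each shell of the structure's transform has a finite spherical harmonic expansion. We use the real (Hartley) transform and treat one shell. Let $\Pi_L$ be the real polynomials of degree at most $L\ge1$ on the unit sphere $S^2$. Write $\|\cdot\|$ for the maximum norm on $S^2$ and $\mu$ for the uniform probability measure.

Contrast makes the overall scale arbitrary, so we set the zero frequency to $1$. The shell is an element of $\mathcal F=\{f\in\Pi_L:\|f\|\le1\}$. For a nonnegative density such a bound is automatic, up to a factor $\sqrt2$.

An orientation $R\in SO(3)$ has viewing direction $u=R(0,0,1)^\intercal$ and great circle $C_u=S^2\cap u^\perp$. Let $\xi_1,\dots,\xi_{2L+1}$ be equally spaced on the equator. Following [1], an inlier image is

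$$\mathbf x=s\,\boldsymbol\theta_R(f)+\mathbf n,\qquad \boldsymbol\theta_R(f)=\big(1,f(R\xi_1),\dots,f(R\xi_{2L+1})\big). \tag{1}$$

Here $R$ is uniform, $\mathbf n\sim N(0,\sigma^2\mathbf I)$ with $\sigma$ known, and the contrast $s$ has a distribution $\Gamma$ on $[1/2,2]$. The three are independent. We do not model the contrast transfer function.

Let $F_{f,\Gamma}$ be the law of $(R,\mathbf x)$. The observations are independent pairs drawn from

$$F_\epsilon=(1-\epsilon)F_{f,\Gamma}+\epsilon H, \tag{2}$$

where $H$ is an arbitrary joint law of an orientation and an image. Throughout, $\epsilon\le\epsilon_0<1/2$ and

$$\eta=\frac{\epsilon}{1-\epsilon},\qquad \kappa=\operatorname{artanh}\eta=\frac12\log\frac1{1-2\epsilon},\qquad A=e^{\kappa L}.$$

The values of $\eta,\kappa$ at $\epsilon_0$ are written $\eta_0,\kappa_0$.

Let $x_0$ be the first entry of $\mathbf x$. For $\xi\in C_u$, let $x(\xi)$ be the trigonometric interpolant of the other entries. The interpolation weights have squares summing to $1$. For an inlier, $x(\xi)$ is therefore $sf(\xi)$ plus $N(0,\sigma^2)$ noise, independent of the noise in $x_0$. For a function $h$ on the sphere, put

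$$m_h(u)=\max_{\xi\in C_u}|h(\xi)|.$$

### B. Proposed Estimators

The first estimator is a functional of minimum distance type [16]. It chooses the structure that explains the largest share of the data:

$$\mathbf T^*(F)=f^*,\quad\text{where }(w^*,f^*,\Gamma^*)\text{ maximizes }w\text{ subject to }F\ge wF_{f,\Gamma}. \tag{3}$$

The maximum exists because the constraint is closed and the parameters range over a compact set, with the weak topology on $\Gamma$.

The second estimator is an algorithm. Its principle is that a class can be overrun only by becoming overpopulated. It uses $N=KM$ images and parameters $\gamma,\Lambda,d,K,M$, which are fixed in Appendix C. If $\sigma\sqrt L>1/4$ it returns $0$.

Partition the viewing directions into $K$ classes of equal area and angular diameter at most $\alpha=C_0/\sqrt K$. Such a partition exists with an absolute constant $C_0$ [17]. In class $c$ choose a direction $u_c$ and an orientation $R_c$ with that direction. Define the meridian arcs

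$$\omega_{cj}(t)=\frac{(1-\alpha^2t^2)R_c\xi_j+2\alpha t\,u_c}{1+\alpha^2t^2},\qquad |t|\le1 .$$

The circle of an image $i$ in class $c$ crosses arc $j$ at one parameter $t_{ij}$. Remove the contrast by setting $y_{ij}=x_i(\omega_{cj}(t_{ij}))/x_{i0}$, with $y_{ij}=0$ if $x_{i0}=0$. Let $N_c$ be the number of images in class $c$, and let $o_c=\max(0,\lfloor N_c/2-3\gamma M\rfloor)$.

Put $\delta=8\sigma\sqrt L$ and $\delta_k=\delta+2^{-k}e^{-\Lambda L}$. Starting from $f_0=0$, round $k=0,1,\dots$ has three steps.

1. *Subtract the templates.* Set $z_{ij}=y_{ij}-f_k(\omega_{cj}(t_{ij}))$.
2. *Fit each class.* For each $c,j$, minimize $\max_i|W(t_{ij})-z_{ij}E(t_{ij})|$, where $i$ runs over class $c$. Here $\deg W\le o_c+d$, $\deg E\le o_c$, and the largest absolute coefficient of $E$ is $1$. Then let $P_{cj}$ minimize $\|W-PE\|_1$ over $\deg P\le d$, where $\|\cdot\|_1$ is the sum of the absolute coefficients.
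3. *Reconstruct.* Order the classes by increasing $N_c$. Take the longest initial segment for which some $\hat h\in\Pi_L$ satisfies $|\hat h(\omega_{cj}(t))-P_{cj}(t)|\le e^{\gamma L}\delta_k$ for all its classes, all $j$, and the $2L+1$ Chebyshev nodes $t$. Set $f_{k+1}=f_k+\hat h$.

The output $\hat f$ is the result of the first round in which $2^{-k}e^{-\Lambda L}\le\delta$.

Steps 2 and 3 consist of linear programs; in step 2 there is one for each choice of the coefficient of $E$ that is set to $1$. Step 2 is an approximate Berlekamp–Welch decoder [18]; see [19] for another noise-tolerant version. Alternating local robust fits with a global fit to the residual follows [7].

### C. The Maximal Bias

All of our upper bounds on the exponent come from the following inequality.

**Proposition 1** Let $0\le\lambda<1$ and let $G\subset S^2$ be measurable with $\mu(G)\ge1-\lambda$. Every homogeneous polynomial $h$ of degree $L$ on $\mathbb R^3$ satisfies

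$$\|h\|\le\Big(\frac{1+\lambda}{1-\lambda}\Big)^{L/2}\sup_{u\in G}m_h(u). \tag{4}$$

Every $h\in\Pi_L$ satisfies (4) with an additional factor $2$.

For all $L$ and $\lambda$, the constant in (4) is optimal to within a factor $2$. Let $T_L$ be the Chebyshev polynomial and let $\xi^*\in S^2$. The function

$$h(\xi)=T_L\big(\xi\cdot\xi^*/\sqrt{1-\lambda^2}\big) \tag{5}$$

has the parity of $L$, so it extends to a homogeneous polynomial of degree $L$. It has $m_h(u)\le1$ on $\{|u\cdot\xi^*|\ge\lambda\}$, a set of measure $1-\lambda$, while $\|h\|=\cosh(L\operatorname{artanh}\lambda)$.

At a positive outlier fraction, the counterpart of the influence function is the minimax bias

$$b(\epsilon,L,\sigma)=\inf_{\mathbf T}\ \sup_{f\in\mathcal F,\,\Gamma,\,H}\|\mathbf T(F_\epsilon)-f\|.$$

This is the error that remains with unlimited data.

**Proposition 2** There are $c,C>0$, depending only on $\epsilon_0$, such that in model (1)–(2), for all $0<\epsilon\le\epsilon_0$, $L\ge1$ and $\sigma>0$,

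$$\min\Big\{1,\ \frac{c\,\sigma(A-1)}{(1+\epsilon L)^{3/2}}\Big\}\ \le\ b(\epsilon,L,\sigma)\ \le\ C\sigma(A-1)\sqrt{\log(2+\epsilon L)} . \tag{6}$$

The functional $\mathbf T^*$ satisfies the upper bound. The lower bound also holds if $\Gamma$ is known, and if the inlier orientations have any other fixed distribution.

The exponent can be reached efficiently and from few images.

**Proposition 3** For every $\epsilon_0<1/2$ and $\nu>0$ there are constants $c,C,L_0$ and a choice of the algorithm's parameters with the following property. For $L\ge L_0$, the algorithm uses $N\le CL$ images. In model (1)–(2), for all $\sigma>0$, $\epsilon\le\epsilon_0$, $f\in\mathcal F$, $\Gamma$ and $H$,

$$\|\hat f-f\|\le\sigma\,e^{\nu L}(1-2\epsilon)^{-L/2}$$

with probability at least $1-e^{-cL}$. The algorithm does not use $\epsilon$ or $\Gamma$. It takes $O(\log(2+1/\sigma))$ rounds, each with polynomially many linear programs of size polynomial in $L$.

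For comparison, given $L$ or fewer images, some nonzero element of $\Pi_L$ vanishes on every observed circle.

The same exponent appears at every noise level when the outliers are ordinary images. Suppose that they follow (1) for a second unknown structure $g\in\mathcal F$, such as a fragment, with the same $\Gamma$ and $\sigma$. Their orientations have an arbitrary unknown density $q$. Let $N^*(L)$ be the least number of images for which some estimator has $\|\hat f-f\|\le r$ with probability at least $3/4$, for all $f,g,q$.

**Proposition 4** In this two-structure model, let $\epsilon\in(0,1/2)$, $\sigma>0$ and $\Gamma$ be known, and let $r\in(0,1)$. There are $c,C>0$, depending only on $\epsilon,\sigma,r$, such that

$$c\,L^{-1}(1-2\epsilon)^{-L}\le N^*(L)\le C\,L^{11}(1-2\epsilon)^{-L}.$$

## III. RESULTS

This section evaluates the bounds. We report no experiments.

### A. Size of the Effect

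Proposition 2 has two regimes. If $\epsilon L\le1$, the bias is of order $\min(1,\sigma\epsilon L)$. Below saturation this is $L$ times the bias of one class average. For larger $\epsilon L$ the growth is exponential, as Table I shows.

TABLE I. THE FACTOR $A=(1-2\epsilon)^{-L/2}$

| $\epsilon$ | $L=50$ | $L=100$ | $L=200$ |
|---|---|---|---|
| 0.01 | 1.7 | 2.7 | 7.5 |
| 0.05 | 14 | 194 | $3.8\times10^4$ |
| 0.10 | 265 | $7.0\times10^4$ | $4.9\times10^9$ |

Outliers therefore impose a resolution limit that more data cannot remove. Fix $\epsilon\in(0,1/2)$ and $r\in(0,1)$. By (6), as $\sigma\to0$ the largest bandlimit with $b\le r$ is

$$(2+o(1))\,\frac{\log(1/\sigma)}{\log\big(1/(1-2\epsilon)\big)} .$$

No other distribution of inlier orientations improves this leading term.

### B. Role of the Viewing Directions

Appendix B proves two further facts about $\mathbf T^*$. First, if the orientations of the outliers are uniform, then

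$$\|\mathbf T^*(F_\epsilon)-f\|\le C\sigma\epsilon \tag{7}$$

for every $L$. The growth with $L$ is thus caused entirely by the uneven distribution of outliers over directions. Second, for arbitrary $H$ and every $t>0$,

$$\mu\big\{\xi:|\mathbf T^*(F_\epsilon)(\xi)-f(\xi)|>6\sigma t\big\}\le\big(\eta/\psi(t)\big)^2, \tag{8}$$

where $\psi(t)=\Pr(|N(0,1)|\le t)$. Errors well above the noise level occupy only a fraction $O(\epsilon^2)$ of the shell, as they do for a missing cone.

## IV. CONCLUSIONS

For a bandlimited shell seen at known uniform orientations, the worst-case amplification caused by an outlier fraction $\epsilon$ has the exact exponential rate $(1-2\epsilon)^{-L/2}$. The missing cone is extremal up to a constant factor. Robust class fits attain the exponent when the least populated classes are trusted first.

These are worst-case statements, and they allow more general outliers than the low-correlation images of [1]. The constants in the algorithm are large. Orientation errors among the inliers and the contrast transfer function lie outside the model.

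## APPENDIX

### A. Proof of Proposition 1

Represent the plane $u^\perp$, for $u_3\ne0$, by $\zeta=-(u_1+iu_2)/u_3\in\mathbb C$. Then $|u_3|=(1+|\zeta|^2)^{-1/2}$, and $\mu$ becomes the measure on $\mathbb C$ with density

$$\rho(\zeta)=\frac1{2\pi}(1+|\zeta|^2)^{-3/2}.$$

Define $Q(\zeta)=\log\big(1+\sqrt{1+|\zeta|^2}\big)$. Direct differentiation gives

$$\Delta Q=2\pi\rho,\qquad -\Delta\log\rho=12\pi|u_3|\rho . \tag{9}$$

**Lemma 1** If $h$ is homogeneous of degree $L$, then $|h(1,i,\zeta)|\le e^{LQ(\zeta)}m_h(u)$.

*Proof.* Write $\zeta=re^{i\varphi}$ and $a=\sqrt{1+r^2}$. The vectors

$$\mathbf e=(\cos\varphi,\sin\varphi,r)/a,\qquad \mathbf e'=(-\sin\varphi,\cos\varphi,0)$$

form an orthonormal basis of $u^\perp$, and $(1,i,\zeta)=e^{i\varphi}(a\mathbf e+i\mathbf e')$. Consider the polynomial

$$w\mapsto h\Big(\frac{1+w}2\,\mathbf e+i\,\frac{1-w}2\,\mathbf e'\Big).$$

At $w=e^{2i\vartheta}$ it equals $e^{iL\vartheta}h(\cos\vartheta\,\mathbf e+\sin\vartheta\,\mathbf e')$. By the maximum principle, its modulus is at most $m_h(u)$ on the unit disc. Taking $w=(a-1)/(a+1)$ gives $|h(a\mathbf e+i\mathbf e')|\le(1+a)^Lm_h(u)$. ∎

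The next lemma is an instance of the inequalities in [13], [14]. We include a proof by the method of [13].

**Lemma 2** If $\Omega\subset\mathbb C$ is a bounded Jordan domain with smooth boundary and $\mu(\Omega)=m$, then

$$\Big(\oint_{\partial\Omega}\sqrt\rho\,|d\zeta|\Big)^2\ge2\pi m(1-m)(2-m).$$

*Proof.* Write $\log\rho=\chi+U$, with $\chi$ harmonic in $\Omega$ and $U=0$ on $\partial\Omega$. By (9), $U$ is strictly superharmonic, so it is positive in $\Omega$. Put

$$\Omega_t=\{U>t\},\qquad a(t)=\mu(\Omega_t),\qquad B(t)=\int_{\Omega_t}e^\chi .$$

Since $\Omega$ is simply connected, $e^\chi=|\Phi'|^2$ for a holomorphic $\Phi$. Let $t$ be zero or a regular value of $U$. By Stokes' theorem, $B(t)$ is the sum of the signed areas of the images under $\Phi$ of the boundary curves of $\Omega_t$. The planar isoperimetric inequality holds for the signed area of any closed curve. Hence

$$4\pi B(t)\le\Big(\oint_{\partial\Omega_t}e^{\chi/2}\Big)^2. \tag{10}$$

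Under $\mu$, the variable $|u_3|$ is uniform on $[0,1]$. For regular $t>0$, (9) therefore gives

$$\oint_{\partial\Omega_t}|\nabla U|=12\pi\int_{\Omega_t}|u_3|\,d\mu\le6\pi\big(2a(t)-a(t)^2\big).$$

Also $-a'(t)=e^t\oint_{\partial\Omega_t}e^\chi/|\nabla U|$. Applying Cauchy–Schwarz to (10) yields

$$4\pi e^tB(t)\le6\pi(2a-a^2)(-a').$$

By Sard's theorem this holds for almost every $t>0$. The integral of the left side is $4\pi\int_\Omega e^\chi(e^U-1)=4\pi(m-B(0))$. Since $a$ is monotone, the integral of the right side is at most $6\pi m^2-2\pi m^3$. Thus

$$4\pi B(0)\ge4\pi m-6\pi m^2+2\pi m^3=2\pi m(1-m)(2-m).$$

Now use (10) at $t=0$, where $e^{\chi/2}=\sqrt\rho$ on the boundary. ∎

**Lemma 3** For every monic polynomial $p$ of degree $L\ge1$ and every $t>0$,

$$\mu\{\zeta:|p(\zeta)|>e^{-tL}e^{LQ(\zeta)}\}\ge\tanh t .$$

*Proof.* The function $v=L^{-1}\log|p|-Q$ tends to $0$ at infinity and to $-\infty$ at the zeros of $p$. Let $D_t$ be the unbounded component of $\{v>-t\}$, and put $y(t)=\mu(D_t)$. Then $y$ is nondecreasing and $0<y<1$.

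Let $-t$ be a regular value of $v$. The complement of $D_t$ is a finite disjoint union of closed smooth Jordan domains, and it contains every zero of $p$. Let these domains have measures $m_j$, with sum $m=1-y$. Green's formula and the first identity in (9) give

$$\oint_{\partial D_t}|\nabla v|=2\pi-2\pi m=2\pi y .$$

As $t$ increases, $\partial D_t$ moves with normal speed $1/|\nabla v|$. So $y'(t)\ge\oint_{\partial D_t}\rho/|\nabla v|$ wherever the derivative exists. Cauchy–Schwarz and Lemma 2 now give

$$
\begin{aligned}
2\pi yy'&\ge\Big(\oint_{\partial D_t}\sqrt\rho\Big)^2\ge2\pi\sum_jm_j(1-m_j)(2-m_j)\\
&\ge2\pi m(1-m)(2-m)=2\pi y(1-y^2).
\end{aligned}
$$

The positive nondecreasing function $\operatorname{artanh}y$ therefore has derivative at least $1$ almost everywhere. It follows that $y(t)\ge\tanh t$. ∎

To prove (4), let $h\ne0$. Rotate and scale so that $h(0,0,1)=\|h\|=1$. Then $p(\zeta)=h(1,i,\zeta)$ is monic of degree $L$. Lemmas 1 and 3 give

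$$\mu\{u:m_h(u)>e^{-tL}\}\ge\tanh t.$$

For $t>\operatorname{artanh}\lambda$ this set meets $G$. Letting $t\downarrow\operatorname{artanh}\lambda$ proves (4).

A general $h\in\Pi_L$ is the sum of its even and odd parts. These extend to homogeneous polynomials of degrees $L$ and $L-1$, in some order. Each is bounded by $m_h(u)$ on $C_u$. Apply (4) to both; the case of degree zero is trivial. ∎

### B. Proof of Proposition 2

*Upper bound.* Let $(f',\Gamma')$ be selected in (3) for $F=F_\epsilon$, and put $h=f-f'$. The law $F_\epsilon$ dominates both $(1-\epsilon)F_{f,\Gamma}$ and $(1-\epsilon)F_{f',\Gamma'}$. The maximum of two probability measures has mass $1+\mathrm{TV}$, where TV is their total variation distance. Hence $\mathrm{TV}(F_{f,\Gamma},F_{f',\Gamma'})\le\eta$.

Fix $R$ and choose $\xi\in C_u$ with $|h(\xi)|=m_h(u)$. Given $s$, the statistic

$$x(\xi)-x_0\,\big(f(\xi)+f'(\xi)\big)/2$$

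is Gaussian with variance at most $2\sigma^2$. Its mean is $sh(\xi)/2$ under $f$ and $-sh(\xi)/2$ under $f'$. Since $s\ge1/2$, testing its sign shows that the two conditional laws given $R$ have TV at least $\psi(m_h(u)/6\sigma)$. Averaging over $R$ and using Markov's inequality, we obtain

$$\mu\{u:m_h(u)>6\sigma t\}\le\eta/\psi(t),\qquad t>0. \tag{11}$$

If $\eta L\le1/4$, take $t=4\eta L$. Then $\psi(t)\ge t/2$, so Proposition 1 applies with $\lambda=1/(2L)$. It gives $\|h\|\le C\sigma\eta L\le C\sigma(A-1)$.

If $\eta L>1/4$, take $t\le C\sqrt{\log(2+\epsilon L)}$ such that $1-\psi(t)\le(1-\eta_0)/(16\eta L)$. Proposition 1 applies with $\lambda=\eta+(1-\eta_0)/(8L)$, for which $L\operatorname{artanh}\lambda\le\kappa L+C$. Thus $\|h\|\le C\sigma tA$. In this range $A\le C(A-1)$, which proves the upper bound.

*Proof of (7) and (8).* If the outlier orientations are uniform, the domination argument holds conditionally on almost every $R$. Then $\psi(m_h(u)/6\sigma)\le\eta$ almost everywhere, and (7) follows by continuity. For (8), take independent uniform directions $u,u'$. The point $u\times u'/|u\times u'|$ is uniform and lies on both circles. If $|h|>6\sigma t$ there, both directions belong to the set in (11).

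*Lower bound.* Fix $\Gamma$ and write $|h|_R^2=\sum_jh(R\xi_j)^2$. Since $s\le2$,

$$\mathrm{TV}(F_{h,\Gamma},F_{-h,\Gamma})\le\mathbb E\min\{1,\,2|h|_R/\sigma\}. \tag{12}$$

Suppose the right side is at most $\eta$. This remains true if $h$ is scaled down to lie in $\mathcal F$. The measure $(1-\epsilon)\max(F_{h,\Gamma},F_{-h,\Gamma})$ then has mass at most $1$. Completing it to a probability measure gives one law of the form (2) for both $h$ and $-h$. Hence $b\ge\min(1,\|h\|)$, and it remains to construct $h$.

Fix a pole $\xi^*$, and let $\vartheta$ be the angle between $\xi$ and $\xi^*$. For $k\le L$ the Fejér kernel

$$J_k(\xi)=\Big(\frac{\sin((k+1)\vartheta/2)}{(k+1)\sin(\vartheta/2)}\Big)^2$$

belongs to $\Pi_k$ and equals $1$ at $\xi^*$. Put $w=|u\cdot\xi^*|$. Parametrize $C_u$ by the angle $\varphi\in[-\pi,\pi]$ from a point nearest to $\xi^*$. There $\vartheta\ge\max(w,|\varphi|/2)$, so

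$$J_k\le C\big(1+(k+1)(w+|\varphi|)\big)^{-2}.$$

Quadrature at $2L+1$ equally spaced points is exact for $J_k^2$. Therefore $|J_k|_R^2\le CL(k+1)^{-1}(1+(k+1)w)^{-3}$. Since $w$ is uniform on $[0,1]$,

$$\mathbb E|J_k|_R\le C\sqrt L\,(k+1)^{-3/2}. \tag{13}$$

If $\eta L\le2$, take $h=c\sigma\eta L\,J_L$. By (13), the right side of (12) is at most $\eta$ for small $c$. In this range $A-1\le C\eta L$, which gives the claim.

If $\eta L>2$, put $k=\lfloor1/\eta\rfloor$, $\lambda=\eta-1/L$, and

$$h(\xi)=c\sigma(\eta L)^{-3/2}J_k(\xi)\,T_{L-k}\big(\xi\cdot\xi^*/\sqrt{1-\lambda^2}\big).$$

The Chebyshev factor is bounded by $1$ on $C_u$ when $w\ge\lambda$. By (13), the right side of (12) is at most $\lambda+1/L=\eta$ for small $c$. Moreover $(L-k)\operatorname{artanh}\lambda\ge\kappa L-C$. Hence $h(\xi^*)\ge c'\sigma(\eta L)^{-3/2}A$, as required.

Finally, let the orientations have any distribution, and draw $\xi^*$ uniformly. Then $w$ is still uniform, so the bounds on (12) hold on average over $\xi^*$. They therefore hold for some $\xi^*$. ∎

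### C. Proof of Proposition 3

If $\sigma\sqrt L>1/4$, the output $0$ has error at most $1\le\sigma e^{\nu L}$ for large $L$. Assume from now on that $\sigma\sqrt L\le1/4$.

*Parameters.* Choose $0<\gamma\le\min(\nu/12,1/100)$ so small that, for all $\epsilon\le\epsilon_0$,

$$\lambda:=\frac{\epsilon+\gamma}{1-\epsilon-11\gamma}<1,\qquad \operatorname{artanh}\lambda\le\kappa+\nu/2 .$$

Put $\Lambda=\kappa_0+\nu$, $M=\lfloor\gamma^2L/C_2\rfloor$ and $d=\lfloor\gamma M\rfloor$. Here $C_2$ is the absolute constant in (16) below. Since $d$ is proportional to $L$, we can choose $K$ independent of $L$ such that, for large $L$,

$$\alpha^2\le\gamma,\qquad 3^L(2\alpha)^d\le e^{-\Lambda L}. \tag{14}$$

In particular $N=KM\le CL$.

*The good event.* With probability at least $1-e^{-cL}$, the following hold.

(i) Each class has between $(1-\epsilon-\gamma)M$ and $(1-\epsilon+\gamma)M$ inliers. There are at most $(\epsilon+\gamma)N$ outliers in total.

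(ii) Every inlier satisfies $|y_{ij}-f(\omega_{cj}(t_{ij}))|\le\delta$ for all $j$.

(iii) For each $c,j$, at least $(1-\epsilon-2\gamma)M$ inliers have crossings $t_{ij}$ at mutual distances at least $\ell=c_1\gamma/M$, where $c_1$ is absolute.

Statement (i) follows from Chernoff's bound.

For (ii), a union bound shows that the noise in every inlier's $x_{i0}$ and $x_i(\omega_{cj}(t_{ij}))$ is at most $\sigma\sqrt L$, except with probability $2N(2L+2)e^{-L/2}$. Then $x_{i0}\ge1/4$, and the ratio is in error by at most $8\sigma\sqrt L$.

For (iii), condition on the labels and classes of the images, with (i) holding. The inlier directions in a class are independent and uniform on it. In gnomonic coordinates about $u_c$, they lie in a disc of radius $2\alpha$ and have density at most $K/4\pi$. The coordinate along $R_c\xi_j$ equals $-2\alpha t/(1-\alpha^2t^2)$ at $t=t_{ij}$, and its derivative in $t$ is at most $3\alpha$ in modulus. So $t_{ij}$ has density at most $(K/4\pi)(4\alpha)(3\alpha)\le C_0^2$.

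Reveal the at most $2M$ crossings one by one, and discard any that falls within $\ell$ of an earlier one. For small $c_1$, each is discarded with conditional probability at most $\gamma/4$. Chernoff's bound shows that at most $\gamma M$ are discarded, except with probability $e^{-cL}$. A union bound over $c,j$ gives (iii).

*Light classes.* Call a class *light* if $N_c\le(2-2\epsilon-10\gamma)M$. By (i), every other class has more than $(1-\epsilon-11\gamma)M$ outliers. The light classes therefore cover directions of measure at least $1-\lambda$.

In a light class, the number of outliers is at most

$$N_c-(1-\epsilon-\gamma)M\le N_c/2-4\gamma M,$$

and hence at most $o_c$. Also $D:=o_c+d\le(1-\epsilon-7\gamma)M$. For large $L$, (iii) thus supplies $D+1$ separated inliers.

*One class fit.* Assume inductively that $h=f-f_k$ satisfies $\|h\|\le2^{-k}$. Along a meridian, $h$ is a Laurent polynomial of degree at most $L$ in $(1+i\alpha t)/(1-i\alpha t)$. For complex $|t|\le1/(2\alpha)$, this ratio has modulus in $[1/3,3]$. So $|h(\omega_{cj}(t))|\le3^L\|h\|$ there. By Cauchy's estimates and (14), the Taylor polynomial $P^*$ of degree $d$ satisfies

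$$|h(\omega_{cj}(t))-P^*(t)|\le2^{-k}e^{-\Lambda L},\qquad |t|\le1. \tag{15}$$

Consequently $|z_{ij}-P^*(t_{ij})|\le\delta_k$ for inliers.

Consider a light class. Every admissible $E$ is bounded by $o_c+1\le M$ on $[-1,1]$. Some admissible $E^*$ vanishes at all outlier crossings. The pair $(P^*E^*,E^*)$ has objective at most $M\delta_k$ in step 2. The minimizer $(W,E)$ therefore satisfies $|W-P^*E|\le2M\delta_k$ at every inlier crossing. Lagrange interpolation at $D+1$ separated crossings gives

$$\|W-P^*E\|_1\le2M\delta_k\sum_{l=0}^{D}\frac{2^D}{\ell^D\,l!\,(D-l)!}=2M\delta_k\frac{(4/\ell)^D}{D!}\le2Me^{4/\ell}\delta_k .$$

By the choice of $P_{cj}$, the norm $\|(P_{cj}-P^*)E\|_1$ is at most twice this bound. Mahler's inequality [20] states that $\|U\|_1\|V\|_1\le2^{\deg(UV)}\|UV\|_1$ for nonzero polynomials $U,V$. Since $\|E\|_1\ge1$, it gives $\|P_{cj}-P^*\|_1\le4M2^Me^{4/\ell}\delta_k$. Together with (15),

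$$|P_{cj}(t)-h(\omega_{cj}(t))|\le e^{C_2M/\gamma}\delta_k\le e^{\gamma L}\delta_k,\qquad|t|\le1, \tag{16}$$

for an absolute constant $C_2$.

*The update.* The light classes form an initial segment in step 3. By (16), $h$ is feasible for that segment. The chosen segment therefore contains all light classes, and $|\hat h-h|\le2e^{\gamma L}\delta_k$ at their nodes.

The function $(1+\alpha^2t^2)^L(\hat h-h)(\omega_{cj}(t))$ is a polynomial of degree at most $2L$ in $t$. For fixed $t$, the points $\omega_{cj}(t)$ are equally spaced on a circle of latitude. On that circle $\hat h-h$ is a trigonometric polynomial of degree at most $L$. Both interpolation schemes have Lebesgue constant at most $2L+1$. Hence

$$|\hat h-h|\le2(2L+1)^2(1+\alpha^2)^Le^{\gamma L}\delta_k$$

on the whole band swept out by these circles of latitude. This band contains $C_u$ for every $u$ in the class. Proposition 1 now gives, for large $L$,

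$$\|f-f_{k+1}\|\le e^{(\kappa+\nu/2+3\gamma)L}\delta_k\le e^{(\kappa+3\nu/4)L}\delta_k .$$

Before the last round, $\delta_k\le2^{1-k}e^{-\Lambda L}$. The right side is then at most $2^{-k-1}$, which continues the induction. In the last round $\delta_k\le16\sigma\sqrt L$, and the right side is at most $\sigma e^{(\kappa+\nu)L}$. The number of rounds follows from the stopping rule. ∎

### D. Proof of Proposition 4

*Lower bound.* Let $h$ be (5) with $\lambda=\eta$, divided by $\cosh\kappa L$, so that $\|h\|=1$. Let $q$ be uniform on the orientations with $|u\cdot\xi^*|\le\eta$. On this band, $\epsilon q=1-\epsilon$. Compare $(f,g)=(h,-h)$ with $(f,g)=(-h,h)$, which differ only in which structure is the majority.

The orientation marginals agree, and so do the conditional image laws on the band. Off the band, $|h|_R^2\le4(2L+1)A^{-2}$. The Kullback–Leibler divergence per image is therefore at most $32(2L+1)/(\sigma A)^2$. An estimator with error at most $r<1$ distinguishes the two cases. Pinsker's inequality then forces $N\ge cA^2/L$.

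*Separation of the laws.* Take two triples $(f,g,q)$ and $(f',g',q')$ with $\|f-f'\|\ge r/2$. Let $\tau$ be the Hellinger distance between their laws, that is, the $L^2$ distance between the square roots of their densities. We claim that

$$\tau\ge c/(L^4A). \tag{17}$$

For each $R$, choose measurably two points $\xi_R,\omega_R\in C_u$ and a polynomial $p_R(y,z)$ of degree at most $4$ with uniformly bounded coefficients. Write $p_R[f]=p_R(f(\xi_R),f(\omega_R))$.

We construct a statistic as follows. Homogenize $p_R$ to degree $4$ in the variables $(x_0,x(\xi_R),x(\omega_R))$. Apply $\exp(-\frac12\nabla^\intercal\Sigma\nabla)$, where $\Sigma$ is the noise covariance of these three variables. Divide by $\mathbb Es^4$. For an image of $f$ with orientation $R$, the result has mean $p_R[f]$ and bounded second moment. By Cauchy–Schwarz, its means under the two laws differ by at most $C\tau$:

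$$\Big|\int\Big[(1-\epsilon)\big(p_R[f]-p_R[f']\big)+\epsilon\big(q\,p_R[g]-q'p_R[g']\big)\Big]dR\Big|\le C\tau. \tag{18}$$

By Bernstein's inequality, every $h\in\Pi_L$ is $L\|h\|$-Lipschitz in the angular distance. Let $\xi^*$ maximize $|f-f'|$. Let $\mathcal B$ be the set of orientations whose circle passes within $r/(8L)$ of $\xi^*$, and let $\xi_R$ be the nearest point of the circle. Then $|f-f'|(\xi_R)\ge r/4$ on $\mathcal B$.

The circles passing within $r/(8L)$ of both $\xi^*$ and any other given point have measure at least $c/L^2$. Indeed, their directions include a cap of that radius about a common normal. Taking the other point to maximize $|h|$ gives

$$\int_{\mathcal B}m_h(u)^k\,dR\ge c\|h\|^k/L^2,\qquad h\in\Pi_L,\quad k=1,2. \tag{19}$$

Let $\omega_R$ maximize $|f-g'|$ on $C_u$, and take

$$p_R=\mathbf 1_{\mathcal B}\,(y-f'(\xi_R))^2(z-g'(\omega_R))^2 .$$

This polynomial is nonnegative and vanishes at $f'$ and $g'$. So (18) and (19) give $\|f-g'\|^2\le CL^2\tau$. By symmetry, $\|f'-g\|^2\le CL^2\tau$.

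If $\tau\ge c/L^2$, then (17) already holds. Otherwise both norms are at most $r/8$, so $|f-g|(\xi_R)\ge r/8$ on $\mathcal B$. Now take

$$p_R=\pm\mathbf 1_{\mathcal B}\,(y-f'(\xi_R))(y-g(\xi_R))(z-g'(\omega_R)),$$

with the sign that makes $p_R[f]\ge0$. This vanishes at $f'$, $g$ and $g'$. By (18), (19) and symmetry,

$$\|f-g'\|+\|f'-g\|\le CL^2\tau .$$

The choice $p_R=\operatorname{sign}(q-q')$ gives $\int|q-q'|\,dR\le C\tau$.

Finally, let $\omega_R$ maximize $|f-f'|$ on $C_u$, and take $p_R=\pm z$. In (18) we may replace $g,g',q'$ by $f',f,q$ at a cost of $CL^2\tau$. With suitable signs this yields

$$\int m_{f-f'}(u)\,|1-\epsilon-\epsilon q(R)|\,dR\le CL^2\tau .$$

Put $a=(1-\eta)/(4L)$. By Markov's inequality, $\epsilon q\le(1-\epsilon)(1-a)$ outside a set of measure at most $\eta/(1-a)\le\eta+2a$. A second application shows that $m_{f-f'}\le CL^4\tau$ outside a set of measure at most $\eta+3a$. Proposition 1 gives $r/2\le CL^4\tau A$, which is (17).

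*The estimator.* We use the testing theorem of Le Cam and Birgé [21], [22]: if two dominated convex sets of laws are at Hellinger distance at least $\tau$, some test based on $N$ independent observations has both errors at most $e^{-N\tau^2/2}$, uniformly over the sets. For fixed $(f,g)$, the laws obtained by varying $q$ form such a set.

Let $\beta=\min(r/2,c/\sqrt{NL})$. Take a $\beta$-net $\mathcal N$ of $\mathcal F$ with at most $(3/\beta)^{(L+1)^2}$ elements. By Pinsker's inequality, moving $f$ and $g$ to the net changes the law of the sample by at most $1/8$ in total variation.

Run the test between every two pairs in $\mathcal N^2$ whose first components are at least $r/2$ apart. Output the first component of a pair that wins all its tests, or $0$ if there is none. Suppose that the true pair lies in the net. By (17), it loses some test with probability at most

$$|\mathcal N|^2\exp\big(-cN/(L^8A^2)\big).$$

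For $N=\lceil CL^{11}A^2\rceil$ with $C$ large, this is at most $1/8$, because $\log A=\kappa L$. When the true pair wins all its tests, the output is within $r/2$ of its first component. For a general pair, the error is therefore at most $r$ with probability at least $3/4$. ∎
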